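\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bo}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathbb Z}

\title{Agreement of the Minimum Contamination and $\beta$-Aberration
Criteria for Any Number of Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Lin [arXiv:1409.1012 (2014)] proved that the minimum
$\beta$-aberration and minimum contamination criteria rank three-level
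orthogonal arrays identically when the number of factors $m$ exceeds the
strength $r$ by one. Their theorem does not cover other numbers of levels, nor
does it tell whether the optimal designs coincide once the rankings differ. In
this paper, we show that for mixed-level arrays whose largest number of levels
is $s$, the criteria are equivalent if and only if $(m-r)(s-2)\le1$. We then
compare the designs that are optimal among all $s$-level arrays of given size
and strength. They coincide for every $m$, every $r$ and all large run sizes if
and only if $s$ is $2$, $5$ or $7$. For three levels, they coincide for all
large run sizes if and only if $m\le r+\delta(r)$, where $\delta(r)$ is $1$ for
$r\equiv1\pmod 3$, $3$ for $r\equiv8\pmod 9$, and $2$ otherwise.
\end{abstract}

\noindent\textit{MSC:} Primary 62K05, 62K15.\\
\textit{Keywords:} alias matrix, discrete Chebyshev polynomial, indicator
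function, orthogonal array, signed design.

\section{Introduction}

A screening experiment is usually analyzed with a model containing only linear
effects, so any active effect of higher order can bias the estimates. The
\emph{alias matrices} record this bias, and their squared norms are the
\emph{contaminations}. The \emph{minimum contamination criterion} minimizes
them one order at a time. Designs are more often chosen by an \emph{aberration
criterion}, which minimizes a wordlength pattern in the same sequential way.
Such a criterion is justified for screening to the extent that it leads to the
same choices as minimum contamination.

\citet{TD} established this justification for the minimum $G_2$-aberration
criterion for two-level designs, and \citet{XW} did so for the generalized
minimum aberration criterion for qualitative factors. For quantitative factors,
\citet{CY} introduced the \emph{minimum $\beta$-aberration criterion}, which
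has since guided constructions such as that of \citet{WX}. \citet{TX} showed
that it minimizes the contaminations of orders up to the strength $r$.
\citet{YL} expressed all the contaminations of a three-level array through its
indicator function and proved that the two criteria are equivalent for
three-level arrays with $m=r+1$ factors. They also stated that this condition
is necessary, and gave counterexamples to equivalence with 18 runs and strength
two. In the journal version, \citet{LYC} further reported that the designs
selected by the two criteria can be different.

Two questions remain. The first is for which levels, strengths and numbers of
factors the rankings are the same. The second is for which of these parameters
the \emph{optimal} designs are the same. A pair of oppositely ranked designs
does not answer the second question, since a third design may beat both. We
know of no earlier classification for either question. We answer the first
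completely (Theorem~\ref{th:rank}). For the second, we take the run size large
and optimize over all orthogonal arrays. For three levels we find the exact
range of $m$ in which the optimal designs coincide, and it goes beyond $m=r+1$
for two thirds of all strengths (Theorem~\ref{th:three}). For five and seven
levels they coincide for every $m$ and $r$, although the rankings differ for
every $m>r$. No other number of levels above two has this property
(Theorem~\ref{th:257}).

Section~\ref{se:bk} fixes the notation and gives an example.
Section~\ref{se:rank} relates the two patterns for arbitrary levels and
determines when the rankings are the same. Section~\ref{se:opt} compares the
optimal designs, and Section~\ref{se:re} discusses the scope of the results.
The proofs are in the Appendix.

\section{Background and notation}\label{se:bk}

Let $D$ be an $OA(n,s_1\cdots s_m,r)$, an $n$-run orthogonal array of strength
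at least $r$ in which factor $l$ has the levels $0,\dots,s_l-1$. Throughout,
$m\ge r\ge2$ and $s=\max_l s_l$. Runs may be repeated, and their order is
ignored. The run size must be \emph{admissible}, that is, divisible by the
product of any $r$ of $s_1,\dots,s_m$.

Let $\T=\prod_l\{0,\dots,s_l-1\}$ and $m'=\sum_l(s_l-1)$. For $\bt\in\T$, let
$\|\bt\|_0$ be the number of nonzero entries and let $\|\bt\|_1=\sum_l t_l$ be
the \emph{degree}. Call $\bt$ \emph{free} if $\|\bt\|_0>r$. We write $\bv<\bt$
if $\bv\ne\bt$ and $v_l\le t_l$ for all $l$. The indicator vector of
$I\subseteq\{1,\dots,m\}$ is $\one_I$, and $\one_l=\one_{\{l\}}$.

Let $c^l_0,\dots,c^l_{s_l-1}$ be the orthonormal polynomials, with positive
leading coefficients, for the uniform distribution on the levels of factor $l$.
Put
\[
C_\bt(\bx)=\prod_{l=1}^m c^l_{t_l}(x_l),\qquad
a_\bt=\frac1n\sum_{\bx\in D}C_\bt(\bx).
\]
The $a_\bt$ are the normalized coefficients of the indicator function of $D$.
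Strength $r$ means that $a_\bt=0$ for $0<\|\bt\|_0\le r$. Let $\mathbf Z_k$ be
the matrix with columns $(C_\bt(\bx))_{\bx\in D}$, $\|\bt\|_1=k$, and let
$\mathbf A_k=(\mathbf Z_1^T\mathbf Z_1)^{-1}\mathbf Z_1^T\mathbf Z_k$ be the
alias matrix. Define
\[
\beta_k=\sum_{\|\bt\|_1=k}a_\bt^2,\qquad
\lambda_k=\operatorname{tr}(\mathbf A_k^T\mathbf A_k).
\]
The minimum $\beta$-aberration criterion orders designs lexicographically by
$(\beta_1,\dots,\beta_{m'})$, and the minimum contamination criterion by
$(\lambda_2,\dots,\lambda_{m'})$.

Fix the levels and $r$. The criteria are \emph{equivalent} if, for every $n$,
they give the same ranking of all $OA(n,s_1\cdots s_m,r)$, ties included. A
design is \emph{$\beta$-optimal} or \emph{$\lambda$-optimal} if it ranks first
among all these arrays under the respective criterion. The criteria
\emph{agree} at $n$ if they have the same optimal designs. They \emph{conflict}
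at $n$ if arrays exist but none is optimal under both.

\begin{table}[ht]
\centering
\caption{Two $OA(90+243k,3^5,2)$, $k\ge10$. Each entry is the multiplicity of
every point having $z$ factors at the middle level.}\label{tb:ex}
\medskip
\begin{tabular}{c|cccccc}
\hline
$z$&0&1&2&3&4&5\\ \hline
$D_1$&$k+1$&$k-1$&$k+3$&$k-4$&$k+6$&$k-2$\\
$D_2$&$k$&$k+1$&$k-1$&$k+4$&$k-10$&$k+30$\\ \hline
\end{tabular}
\end{table}

\begin{example}\label{ex:five}
The designs in Table~\ref{tb:ex} share $\beta_1,\dots,\beta_9$ and
$\lambda_2,\dots,\lambda_8$, while
$\beta_{10}(D_1)/\beta_{10}(D_2)=\lambda_9(D_2)/\lambda_9(D_1)=16/25$. We show
in Section~\ref{ap:prime} that $D_1$ is the only $\beta$-optimal design and
$D_2$ the only $\lambda$-optimal design. By Theorem~\ref{th:three}, no such
infinite family exists with four three-level factors.
\end{example}

\section{Connection between the two criteria for mixed-level designs}
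\label{se:rank}

For $1\le u\le s_l$, let
\[
\rho_{l,u}=\Bigl\{\frac{s_l^2-u^2}{4(4u^2-1)}\Bigr\}^{1/2},\qquad
\alpha_{l,u}=\frac{u\rho_{l,u}}{\rho_{l,1}}
=\Bigl\{\frac{3u^2(s_l^2-u^2)}{(4u^2-1)(s_l^2-1)}\Bigr\}^{1/2},
\]
and let $\alpha_{l,0}=0$. Note that
$1=\alpha_{l,1}>\alpha_{l,2}>\dots>\alpha_{l,s_l}=0$. Define
\[
q^l_u=\rho_{l,1}\cdots\rho_{l,u}\,c^l_u,\qquad
h_\bt=\prod_l\rho_{l,1}\cdots\rho_{l,t_l},\qquad Q_\bt=h_\bt C_\bt .
\]
The \emph{moments} of a function $f$ on $\T$ are
$e_\bt=\sum_\bx f(\bx)Q_\bt(\bx)$. We identify a design with its multiplicity
function, so that its moments are $e_\bt=nh_\bt a_\bt$. For $\bt\ne\bo$, put
$w_\bt=\sum_l\alpha_{l,t_l}^2$, $w'_\bt=\sum_l\alpha_{l,t_l+1}^2$ and
\begin{equation}\label{eq:tau}
\tau_\bt=\frac1{w_\bt}\sum_{l:\,t_l\ge2}\alpha_{l,t_l}^2\,
\frac{t_l-1}{t_l}\,\rho_{l,t_l-1}^2\;e_{\bt-2\one_l}.
\end{equation}

\begin{proposition}\label{pr:id}
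For $k=3,\dots,m'+1$,
\begin{equation}\label{eq:id}
\lambda_{k-1}=\sum_{\|\bt\|_1=k}\Bigl(w_\bt a_\bt^2
+2a_\bt\sum_{l:\,t_l\ge2}\alpha_{l,t_l}\alpha_{l,t_l-1}a_{\bt-2\one_l}\Bigr)
+\sum_{\|\bt\|_1=k-2}w'_\bt a_\bt^2 .
\end{equation}
Consequently, with $R_k$ depending only on the moments of degree $k-2$,
\begin{equation}\label{eq:sq}
n^2\beta_k=\sum_{\|\bt\|_1=k}\frac{e_\bt^2}{h_\bt^2},\qquad
n^2\lambda_{k-1}=\sum_{\|\bt\|_1=k}\frac{w_\bt(e_\bt+\tau_\bt)^2}{h_\bt^2}+R_k .
\end{equation}
\end{proposition}

For three levels, \eqref{eq:id} is Proposition~3.1 of \citet{YL}. By
\eqref{eq:sq}, once the lower moments are fixed, one criterion seeks $e_\bt$
near $0$ and the other seeks $e_\bt$ near $-\tau_\bt$. We therefore need to
know which values the moments can take.

For admissible $n$, call a vector $(e_\bt)_{\bt\in\T}$ \emph{feasible} if it is
the moment vector of an integer-valued function, $e_\bo=n$, and $e_\bt=0$ for
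$0<\|\bt\|_0\le r$. Below, $\omega$ denotes constants that do not depend on $m$
or $n$.

\begin{lemma}\label{le:coset}
Let $n$ be admissible, $e_\bo=n$, and $e_\bt=0$ for $0<\|\bt\|_0\le r$. The
vector is feasible if and only if, for each free $\bt$, $e_\bt$ lies in a
certain coset of $\Z$ that is determined by the $e_\bv$ with $\bv<\bt$.
\end{lemma}

\begin{lemma}\label{le:real}
Given $s,r,d$ and $M$, there is an $\omega$ with the following property. If
$n\ge m^\omega$ and $(e_\bt)$ is feasible with $|e_\bt|\le M$ for all
$\bt\ne\bo$, then some $OA(n,s_1\cdots s_m,r)$ has the moments $e_\bt$ for all
$\|\bt\|_0\le d$.
\end{lemma}

Allowing negative multiplicities first and removing them afterwards is the
method of \citet{GJ} and \citet{W}, which \citet{RS} applied to orthogonal
arrays. For two levels, congruences like those in Lemma~\ref{le:coset} underlie
the enumeration of \citet{ST}. Choosing the nearest point of each coset in
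turn, as we do below, is the rounding procedure of \citet{B}. Combining the
lemmas with Proposition~\ref{pr:id} gives our first theorem.

\begin{theorem}\label{th:rank}
For $OA(n,s_1\cdots s_m,r)$, the two criteria are equivalent if and only if
\[
(m-r)(s-2)\le1 .
\]
If this inequality fails, then for every admissible $n\ge m^\omega$, where
$\omega=\omega(s,r)$, there are two arrays that the criteria rank in strictly
opposite orders.
\end{theorem}

Thus Theorem~3.1 of \citet{YL} extends to every mixture of two- and three-level
factors with $m=r+1$. Apart from two-level arrays and replicated full
factorials, there is no other case of equivalence at any strength.

\section{Comparison and properties of optimal designs}\label{se:opt}

From now on all factors have $s$ levels, so $n$ is admissible when $s^r\mid n$.
We drop the factor index from $\alpha$, $\rho$ and $q$, and put
$\kappa=\rho_1^2/2=(s^2-1)/24$.

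\begin{lemma}\label{le:opt}
Given $s,r$ and $d$, there is an $\omega$ such that for every admissible
$n\ge m^\omega$ an $OA(n,s^m,r)$ exists and, for all free $\bt$ of degree at
most $d$,
\begin{itemize}
\item[(a)] every $\beta$-optimal design has $|e_\bt|\le1/2$;
\item[(b)] every $\lambda$-optimal design has $|e_\bt+\tau_\bt|\le1/2$.
\end{itemize}
\end{lemma}

When $s=p$ is an odd prime, these conditions can be compared exactly. Let
$K_0=n$ and define integers $K_1,K_2,\dots$ successively by
\begin{equation}\label{eq:K}
\sum_{i=0}^j\binom ji K_i\equiv0\pmod{p^j},\qquad |K_j|<p^j/2 .
\end{equation}
For $j\ge1$, $K_j$ depends only on $n$ modulo $p^j$. For admissible $n$, every
$K_j$ is a multiple of $p^r$, and $K_1=\dots=K_r=0$. Put
\[
A=\frac{\alpha_{p-1}^2}{\alpha_2^2}=\frac{15(p-1)^2}{4(2p-3)(p^2-4)},\qquad
\eta_j=\begin{cases}
\dfrac{K_j+K_{j-1}}{3^j},&p=3,\ r<j\le m,\\[2ex]
\dfrac{\kappa}{1+jA}\,\dfrac{K_j}{p^j},&p\ge5,\ r<j<m,
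\end{cases}
\]
and $b_p=1+p\binom{p-1}{(p-1)/2}$.

\begin{proposition}\label{pr:prime}
Let $s=p$ be an odd prime and let $n$ be admissible.
\begin{itemize}
\item[(a)] Suppose that all $|\eta_j|<1/2$. If $n\ge b_p^m$, both criteria have
the same unique optimal design, with multiplicities
\begin{equation}\label{eq:F}
F(\bx)=p^{-m}\sum_{I\subseteq\{1,\dots,m\}}K_{|I|}
\prod_{l\in I}(-1)^{x_l}\binom{p-1}{x_l}.
\end{equation}
For any $d$, if $n\ge m^\omega$ with $\omega=\omega(p,r,d)$, all designs that
are optimal under either criterion have the same $a_\bt$ for $\|\bt\|_1\le d$.
\item[(b)] If some $|\eta_j|>1/2$ and $n\ge m^\omega$ with
$\omega=\omega(p,r,j)$, the criteria conflict at $n$.
\end{itemize}
\end{proposition}

The comparison now depends only on the base-$p$ digits of $n$. For three
levels, let
\[
\delta(r)=\begin{cases}
1,&r\equiv1\pmod3,\\ 3,&r\equiv8\pmod9,\\ 2,&\text{otherwise}.
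\end{cases}
\]

\begin{theorem}\label{th:three}
For $OA(n,3^m,r)$, the following statements hold.
\begin{itemize}
\item[(a)] If $m\le r+\delta(r)$, the criteria agree at every admissible
$n\ge7^m$.
\item[(b)] If $m>r+\delta(r)$, they conflict at all $n\ge m^{\omega(r)}$ in
some admissible residue class modulo $3^{r+\delta(r)+1}$.
\item[(c)] For $m\ge r+2$, the run sizes at which they do not conflict have
density at most $(26/27)^{2\lfloor(m-r-2)/9\rfloor}$ among the admissible ones.
\end{itemize}
\end{theorem}

So with many three-level factors, conflict is the rule. Larger primes behave
differently, because the threshold concerns the strength and not the number of
factors.

\begin{theorem}\label{th:prime}
Let $s=p\ge5$ be prime.
\begin{itemize}
\item[(a)] If $p\in\{5,7\}$, or $m\le r+1$, or $r+1\ge(\kappa-1)/A$, then
Proposition~\ref{pr:prime}(a) applies to every admissible $n$. In particular,
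the criteria agree at every admissible $n\ge b_p^m$.
\item[(b)] If $m\ge r+2$ and $r+1<\{\kappa(1-1/p)-1\}/A$, they conflict at all
$n\ge m^{\omega(p,r)}$ in some admissible residue class modulo $p^{r+1}$.
\end{itemize}
Both bounds on $r+1$ are asymptotic to $p^3/45$ as $p\to\infty$.
\end{theorem}

For composite $s$, a moment can equal $\pm1/2$, so Lemma~\ref{le:opt} need not
determine the optimal designs. It still suffices to rule out a common one,
which leads to the following classification.

\begin{theorem}\label{th:257}
The criteria agree on $OA(n,s^m,r)$ for all $m\ge r\ge2$ and all sufficiently
large admissible $n$ if and only if $s\in\{2,5,7\}$.

For every other $s$ and for $r=2$, there are $m_0$, $\omega$ and a residue class
of admissible run sizes such that the criteria conflict whenever $m\ge m_0$ and
$n\ge m^\omega$ lies in that class. If $3\mid s$ or $4\mid s$, this holds for
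every $r\ge2$, with $m_0$, $\omega$ and the class depending on $r$.
\end{theorem}

\section{Concluding remarks}\label{se:re}

The equivalence found by \citet{YL} is one case of the exact condition
$(m-r)(s-2)\le1$. Outside this range, minimum $\beta$-aberration can still
select the minimum contamination design. For large run sizes it always does so
with five or seven levels, and with three levels it always does so exactly when
$m\le r+\delta(r)$.

Theorem~\ref{th:rank} concerns all run sizes, but Section~\ref{se:opt} concerns
large ones. The conflicts, and the agreement up to any fixed degree, hold for
$n$ polynomial in $m$, which is a vanishing fraction of $s^m$. Agreement in all
degrees is proved only for $n\ge b_p^m$, which exceeds the size of the full
factorial. We have not determined the optimal designs for small $n$. Nor have
we treated strengths above two for composite $s$ divisible by neither $3$ nor
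$4$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{pr:id}}

Consider one factor with $s$ levels and let $y=x-(s-1)/2$. The monic orthogonal
polynomials are the discrete Chebyshev polynomials. They satisfy
$y\pi_u=\pi_{u+1}+u^2\rho_u^2\pi_{u-1}$ for $1\le u<s$, with $\pi_0=1$,
$\pi_1=y$, and $\pi_s=0$ on the levels \citep[Section~1.5]{G}. Hence $\pi_u$
has norm $u!\rho_1\cdots\rho_u$, so $q_u=\pi_u/u!$. Also $c_1=y/\rho_1$, and on
the levels
\[
c_1c_u=\alpha_{u+1}c_{u+1}+\alpha_uc_{u-1}.
\]
As $r\ge2$, we have $\mathbf Z_1^T\mathbf Z_1=n\mathbf I$. Therefore
\begin{equation}\label{eq:raw}
\lambda_{k-1}=\sum_{\|\bu\|_1=k-1}\sum_{l=1}^m
\bigl(\alpha_{l,u_l+1}a_{\bu+\one_l}+\alpha_{l,u_l}a_{\bu-\one_l}\bigr)^2,
\end{equation}
where terms with an index outside $\T$ have coefficient zero. Expanding the
squares gives \eqref{eq:id}. For $u=t_l\ge2$,
\[
\alpha_{l,u}\alpha_{l,u-1}\frac{h_\bt}{h_{\bt-2\one_l}}
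=\alpha_{l,u}^2\frac{u-1}u\rho_{l,u-1}^2 .
\]
So $n^2$ times the first summand in \eqref{eq:id} is
$w_\bt h_\bt^{-2}(e_\bt^2+2e_\bt\tau_\bt)$. Completing the square gives
\eqref{eq:sq}.

\subsection{Proof of Lemma~\ref{le:coset}}

For each factor choose polynomials $P_0=1,P_1,\dots,P_{s_l-1}$ that are
integer-valued on $\Z$, where $P_u$ has degree $u$ and leading coefficient
$1/u!$. One choice is $P_u=\binom xu$. Any other choice differs from it by an
integer unitriangular transformation, and the matrix $(\binom xu)_{x,u}$ is
itself unitriangular. So, with $P_\bt(\bx)=\prod_lP_{t_l}(x_l)$, a function $f$
is integer-valued if and only if every $\sum_\bx f(\bx)P_\bt(\bx)$ is an
integer.

Since $q_u$ also has leading coefficient $1/u!$, we can write
$P_\bt=Q_\bt+\sum_{\bv<\bt}\mu_{\bt,\bv}Q_\bv$, where $\mu_{\bt,\bo}$ is the
mean of $P_\bt$ over $\T$. Every real vector $(e_\bt)$ is the moment vector of
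exactly one $f$. That $f$ is integer-valued if and only if
\begin{equation}\label{eq:cong}
e_\bt+\sum_{\bv<\bt}\mu_{\bt,\bv}e_\bv\in\Z\qquad\text{for all }\bt\in\T .
\end{equation}
If $\bt$ is not free, the left side is $n\mu_{\bt,\bo}$. This is an integer,
because the mean of $P_{t_l}$ lies in $s_l^{-1}\Z$ and $n$ is admissible. For
free $\bt$, \eqref{eq:cong} is the asserted coset condition. We will use
\eqref{eq:cong} with several choices of the $P_u$.

\subsection{Proof of Lemma~\ref{le:real}}

We may assume $r\le d\le m$. We first need an array of strength $d$ and
polynomial size, which the construction of \citet{Bu} supplies. For a prime
$p$, take a field of characteristic $p$ whose order is between $m$ and $pm$.
The values of all polynomials of degree less than $d$ at $m$ distinct points
form an array of strength $d$. Collapse its symbols to $p$ equal classes. Take
the product of these arrays over the prime factors of $s!$, with multiplicity,
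and collapse column $l$ to $s_l$ equal classes. The result is an
$OA(n_1,s_1\cdots s_m,d)$, say $H$, with $n_1\le m^{\omega_1(s,d)}$. The cyclic
translates of $H$ also have strength $d$, and they cover $\T$.

Write $n=n_0+kn_1$ with $0\le n_0<n_1$, and take $P_u=\binom xu$. For
$\|\bt\|_0\le d$, let $M_\bt$ be the left side of \eqref{eq:cong} with $e_\bo$
replaced by $n_0$. It is an integer, because
$n_1\mu_{\bt,\bo}=\sum_{\bx\in H}P_\bt(\bx)\in\Z$. Also $M_\bt=O(n_1)$, where
implied constants depend only on $s,d,M$. Define
\[
f(\bx)=\sum_{\|\bt\|_0\le d}M_\bt\prod_l(-1)^{t_l-x_l}\binom{t_l}{x_l}.
\]
By binomial inversion, $\sum_\bx f(\bx)P_\bt(\bx)=M_\bt$ for $\|\bt\|_0\le d$.
Hence $f$ has sum $n_0$ and has the required moments for $0<\|\bt\|_0\le d$.

Moreover, $\sum_\bx|f(\bx)|=O(m^dn_1)$, so $k\ge\sum_\bx|f(\bx)|$ if $\omega$
is large enough. We can then add to $f$ exactly $k$ translates of $H$, chosen
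to cancel all its negative values. The result is an $n$-run design with the
same moments for $0<\|\bt\|_0\le d$. It has strength $r$ since $d\ge r$.

\subsection{Proof of Theorem~\ref{th:rank}}

Suppose that $(m-r)(s-2)\le1$. If $m=r$, no index is free and both patterns
vanish. If $s=2$, then \eqref{eq:id} is the identity
$\lambda_{k-1}=k\beta_k+(m-k+2)\beta_{k-2}$ of \citet{TD}. If $s=3$ and
$m=r+1$, a free $\bt$ has no zero entry, so the cross terms in \eqref{eq:id}
vanish. Since $\alpha_{l,2}^2=1/2$ for a three-level factor, a free $\bt$ of
degree $k$ has $w_\bt=(3m-k)/2$ and $w'_\bt=(m'-k)/2$. Thus
\[
\lambda_{k-1}=\frac{3m-k}2\,\beta_k+\frac{m'-k+2}2\,\beta_{k-2}.
\]
Both identities hold for $3\le k\le m'+1$, with $\beta_1=\beta_2=\beta_{m'+1}=0$,
and the coefficient of $\beta_k$ is positive. So equal $\beta$-patterns give
equal $\lambda$-patterns. If two $\beta$-patterns first differ at $\beta_k$,
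the $\lambda$-patterns first differ at $\lambda_{k-1}$, in the same direction.
The criteria are therefore equivalent.

Now suppose that $(m-r)(s-2)\ge2$, and let $s_1=s$. By Lemma~\ref{le:coset}, we
can build a feasible vector degree by degree with each free $e_\bt$ within
$1/2$ of any chosen target. Then $na_\bt=e_\bt/h_\bt$ is within $1/(2h_\bt)$ of
the corresponding target. We build two vectors, for designs $D$ and $D'$. All
targets not mentioned are zero, $L$ is a large number, and implied constants
depend only on $s$ and $r$.

\medskip\noindent Part 1: $s\ge3$ and $m\ge r+2$.
Let $\bu=\one_{\{1,\dots,r+1\}}+\one_1$ and $\bv=\one_{\{1,\dots,r+2\}}$. Let
the two vectors coincide in degrees at most $r+2$, except at $\bu$ and $\bv$.
The targets for $(na_\bu,na_\bv)$ are $(L,0)$ for $D$ and
$(0,L\sqrt{(r+1)/(r+2)})$ for $D'$. We have $w_\bu=r+\alpha_{1,2}^2$,
$w_\bv=r+2$ and $a_{\bu-2\one_1}=0$. Hence
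\begin{align*}
n^2\{\beta_{r+2}(D)-\beta_{r+2}(D')\}&=L^2/(r+2)+O(L),\\
n^2\{\lambda_{r+1}(D)-\lambda_{r+1}(D')\}&=-(1-\alpha_{1,2}^2)L^2+O(L).
\end{align*}

\noindent Part 2: $s\ge4$ and $m=r+1$.
Let $\bv=(1,\dots,1)$, $\bu=\bv+2\one_1$ and
$\theta=\alpha_{1,3}\alpha_{1,2}/w_\bu>0$. Let the two vectors coincide in
degrees at most $r+3$, except at $\bu$. The common target for $na_\bv$ is $L$.
The target for $na_\bu$ is $-\theta L$ for $D$ and $0$ for $D'$. Then
\begin{align*}
n^2\{\beta_{r+3}(D)-\beta_{r+3}(D')\}&=\theta^2L^2+O(L),\\
n^2\{\lambda_{r+2}(D)-\lambda_{r+2}(D')\}&=-w_\bu\theta^2L^2+O(L).
\end{align*}

In each part, all earlier entries of both patterns coincide. Fix $L=L(s,r)$ so
large that the two differences have opposite signs. Lemma~\ref{le:real} with
$d=r+3$ then provides the designs $D$ and $D'$.

\subsection{Proof of Lemma~\ref{le:opt}}

Lemma~\ref{le:coset} gives a feasible vector with $|e_\bt|\le1/2$ for all
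$\bt\ne\bo$, so arrays exist by Lemma~\ref{le:real}.

Suppose that a $\lambda$-optimal design violates (b), and let $k\le d$ be the
least degree of a violation. Keep its moments of degree less than $k$. Choose
each free $e_\bt$ of degree $k$ in its coset to minimize $|e_\bt+\tau_\bt|$.
Complete these to a feasible vector with $|e_\bt|\le1/2$ in all higher degrees.

For free $\bt$, \eqref{eq:tau} bounds $|\tau_\bt|$ by $s^2$ times the largest
absolute moment of degree $\|\bt\|_1-2\ge1$. By induction on the degree, all
entries of the new vector other than $e_\bo$ are bounded in terms of $s$ and
$d$. Lemma~\ref{le:real} gives an array with these moments up to degree $d$. By
\eqref{eq:sq}, it has the same $\lambda_j$ for $j<k-1$ and a smaller
$\lambda_{k-1}$, a contradiction. The proof of (a) is the same, with $\tau_\bt$
replaced by $0$ and $\lambda_{k-1}$ by $\beta_k$.

\subsection{Proof of Proposition~\ref{pr:prime}}\label{ap:prime}

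We have $\sum_xq_u(x)=0$ for $u>0$. The $(p-1)$th difference
$\sum_x(-1)^x\binom{p-1}xq_u(x)$ is $1$ for $u=p-1$ and $0$ for $u<p-1$. Hence
the moments of the function $F$ in \eqref{eq:F} are
\[
e^*_{(p-1)\one_I}=K_{|I|}/p^{|I|},\qquad
e^*_\bt=0\quad\text{for }\bt\notin\{0,p-1\}^m .
\]

We check that $e^*$ is feasible. The mean of $\binom xu$ is
$p^{-1}\binom p{u+1}$, which is an integer for $u<p-1$ and is $1/p$ for
$u=p-1$. Take $P_{p-1}=\binom x{p-1}$, and for $1\le u\le p-2$ let $P_u$ be
$\binom xu$ minus its mean. If $1\le t_l\le p-2$ for some $l$, then every $\bv$
with $\mu_{\bt,\bv}\ne0$ has $1\le v_l\le p-2$, and the left side of
\eqref{eq:cong} is zero. For $\bt=(p-1)\one_I$, \eqref{eq:cong} is the
congruence in \eqref{eq:K}. So $F$ is integer-valued. Also
$|p^mF(\bx)-n|\le b_p^m$, so $F$ is an $OA(n,p^m,r)$ when $n\ge b_p^m$.

Next we compute $e^*_\bt+\tau^*_\bt$ for free $\bt$, where $\tau^*$ is obtained
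from $e^*$ by \eqref{eq:tau}. For $p=3$, it is $0$ if $\bt$ has an entry $1$,
and it is $\eta_{|I|}$ if $\bt=2\one_I$. For $p\ge5$, the index $\bt-2\one_l$
lies in $\{0,p-1\}^m$ only if $\bt=(p-1)\one_I+2\one_l$ with $l\notin I$. For
such $\bt$, with $j=|I|\ge r$, we have $e^*_\bt=0$ and
\[
\tau^*_\bt=\frac{\kappa\,\alpha_2^2}{\alpha_2^2+j\alpha_{p-1}^2}\,
\frac{K_j}{p^j},
\]
which is $0$ for $j=r$ and $\eta_j$ for $j>r$. For all other $\bt$,
$\tau^*_\bt=0$. Finally, $|e^*_\bt|<1/2$ for every $\bt\ne\bo$.

If another feasible vector first differs from $e^*$ in degree $k$, then by
Lemma~\ref{le:coset} its entries of degree $k$ differ from those of $e^*$ by
integers. At any such entry that differs, $|e_\bt|>1/2>|e^*_\bt|$. If all
$|\eta_j|<1/2$, then also $|e_\bt+\tau_\bt|>1/2>|e^*_\bt+\tau^*_\bt|$. With
\eqref{eq:sq}, this proves the first assertion of (a). With Lemma~\ref{le:opt},
it proves the second.

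For (b), take $d=(p-1)j+2$. By Lemma~\ref{le:opt}(a) and the previous
paragraph, every $\beta$-optimal design has the moments $e^*_\bt$ up to degree
$d$. As $|\eta_j|>1/2$, it violates Lemma~\ref{le:opt}(b). This completes the
proof.

\medskip
In Example~\ref{ex:five}, $(K_3,K_4,K_5)=(-9,27,108)$ and $D_1=F$. The design
$D_2$ is \eqref{eq:F} with $K_5$ replaced by $108-243=-135$. Its nonzero values
of $|e_\bt+\tau_\bt|$ at free indices are $9/27$, $18/81$ and $108/243$, all
less than $1/2$. The comparison above therefore shows that $D_1$ and $D_2$ are
the unique $\beta$- and $\lambda$-optimal designs. The stated ratios hold
because $\beta_{10}$ is proportional to $K_5^2$ and, by \eqref{eq:raw},
$\lambda_9$ is proportional to $(K_5+K_4)^2$.

\subsection{Proof of Theorem~\ref{th:three}}

Say that $n$ \emph{fails at} $j$ if $|K_j+K_{j-1}|>3^j/2$. Equality is
impossible. Subtracting consecutive congruences in \eqref{eq:K} gives
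\begin{equation}\label{eq:diff}
\sum_{i=0}^{j}\binom jiK_{j+1-i}\equiv0\pmod{3^j}.
\end{equation}
The following lemma gives (c) and one case of (b).

\begin{lemma}\label{le:lift}
Let $j\equiv4$ or $7\pmod9$. Every residue class modulo $3^{j-2}$ contains a
class modulo $3^{j+1}$ that fails at $j+1$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{le:lift}.}
Put $b=3^{j-1}$. Take two of the 27 subclasses, and let $\Delta_i$ be the
difference of their values of $K_i$. Then $\Delta_i=0$ for $1\le i\le j-2$. By
\eqref{eq:diff}, $3^{j-2}\mid\Delta_{j-1}$ and
\[
\Delta_j+(j-1)\Delta_{j-1}\equiv0\pmod b,\qquad
\Delta_{j+1}+j\Delta_j+\binom j2\Delta_{j-1}\equiv0\pmod{3b}.
\]
Both $j-1$ and $\binom j2$ are divisible by $3$ but not by $9$. So $b$ divides
$\Delta_j$ and $\Delta_{j+1}$. If $\Delta_j=\Delta_{j+1}=0$, the second
congruence gives $b\mid\Delta_{j-1}$. Then $\Delta_{j-1}=0$, and the two
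subclasses coincide by \eqref{eq:K}.

The 27 pairs $(K_j,K_{j+1})$ are thus distinct and congruent modulo $b$. By the
bounds in \eqref{eq:K}, they are all the pairs $(X+ib,Y+i'b)$ with $|i|\le1$
and $|i'|\le4$, for some fixed $X,Y\in(-b/2,b/2)$. One of $(i,i')=\pm(1,4)$
gives $|K_j+K_{j+1}|\ge5b>3^{j+1}/2$.

\medskip\noindent\textbf{Proof of Theorem~\ref{th:three}.}
By Proposition~\ref{pr:prime}, with $b_3=7$, parts (a) and (b) amount to the
claim that the least $j>r$ at which some multiple of $3^r$ fails is
$r+\delta(r)+1$. The integers $k_i=K_{r+i}/3^r$ satisfy $|k_1|\le1$,
$|k_2|\le4$ and $|k_3|\le13$. By \eqref{eq:diff},
\begin{equation}\label{eq:k}
k_2+(r+1)k_1\equiv0\pmod3,\qquad
k_3+(r+2)k_2+\binom{r+2}2k_1\equiv0\pmod9 .
\end{equation}
No $n$ fails at $r+1$, since $K_r=0$. Failure at $r+2$ means
$(k_1,k_2)=\pm(1,4)$, which by \eqref{eq:k} requires $r\equiv1\pmod3$.
Conversely, if $r\equiv1\pmod3$ and $n/3^r\equiv-(r+6)\pmod9$, then
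\eqref{eq:K} gives $(k_1,k_2)=(1,4)$.

If $r\equiv0\pmod3$, this construction for strength $r+1$ gives a failure at
$r+3$. If $r\equiv2$ or $5\pmod9$, Lemma~\ref{le:lift} with $j=r+2$ gives a
failure at $r+3$. If $r\equiv8\pmod9$, then \eqref{eq:k} gives
$9\mid k_3+k_2$. As $|k_3+k_2|\le17$, we get $|k_3+k_2|\le9$, so no $n$ fails
at $r+3$. The construction for strength $r+2$ gives a failure at $r+4$. This
proves the claim.

For (c), the interval $[r+2,m-1]$ contains at least $2\lfloor(m-r-2)/9\rfloor$
integers $j\equiv4$ or $7\pmod9$, and any two differ by at least $3$. Take them
in increasing order. Failure at $j'+1$ for an earlier $j'$ depends only on $n$
modulo $3^{j-2}$. So by Lemma~\ref{le:lift}, each $j$ removes at least $1/27$
of the remaining classes. Proposition~\ref{pr:prime}(b) applies to all large
$n$ in the removed classes.

\subsection{Proof of Theorem~\ref{th:prime}}

If $m\le r+1$, there is no $\eta_j$ to check. Otherwise, $|\eta_j|<1/2$
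whenever $1+jA\ge\kappa$. This covers the case $r+1\ge(\kappa-1)/A$, and also
$p=5$, where $\kappa=1$. For $p=7$ we have $\kappa=2$ and $A=3/11$, so it
covers all $j\ge4$. For $j=3$, $K_3$ is a multiple of $49$, so
$|K_3|/7^3\le3/7$ and $|\eta_3|\le33/70<1/2$. This proves (a).

For (b), take $n\equiv-p^r(p-1)/2\pmod{p^{r+1}}$. Then $K_{r+1}=p^r(p-1)/2$, so
$\eta_{r+1}>1/2$ and Proposition~\ref{pr:prime}(b) applies. The last assertion
follows from $\kappa\sim p^2/24$ and $A\sim15/(8p)$.

\subsection{Proof of Theorem~\ref{th:257}}

The cases $s=2,3,5,7$ follow from Theorems~\ref{th:rank}, \ref{th:three}
and~\ref{th:prime}. For any other $s$, suppose that a design is optimal under
both criteria. Each part below prescribes $n$ modulo a fixed integer and uses
only indices of degree at most some $d=d(s,r)$. For $n\ge m^\omega$,
Lemma~\ref{le:opt} gives, in these degrees,
\begin{equation}\label{eq:both}
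|e_\bt|\le1/2\quad(\bt\ne\bo),\qquad
|e_\bt+\tau_\bt|\le1/2\quad(\bt\text{ free}).
\end{equation}
In particular, if $\bt\ne\bo$ and $e_\bt$ is an integer, then $e_\bt=0$. We
derive a contradiction for all large $m$.

Let $y=x-(s-1)/2$. For odd $s$, take
\[
P_1=y=q_1,\qquad P_2=y(y-1)/2=q_2-q_1/2+g,\qquad g=(s^2-1)/24 .
\]
Induction in \eqref{eq:cong} then shows that $e_\bt=0$ whenever $\bt$ has an
entry $1$. For even $s$, take
\[
P_2=(y^2-1/4)/2=q_2+g,\qquad g=(s^2-4)/24 .
\]
Write $e_I$ and $\tau_I$ for the values at the index $2\one_I$. For either
parity, \eqref{eq:cong} and \eqref{eq:tau} give
\begin{equation}\label{eq:sets}
\sum_{J\subseteq I}g^{|I|-|J|}e_J\in\Z,\qquad
\tau_I=\frac\kappa{|I|}\sum_{l\in I}e_{I\setminus\{l\}} .
\end{equation}
The reduced denominator of $g$ divides $6$. It is divisible by $3$ exactly when
$3\mid s$, and by $2$ exactly when $4\mid s$.

\medskip\noindent Part 1: $3\mid s$, $s\ge6$, any $r$.
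Choose $v$ and an admissible $n$ that is divisible by $2^{v+2}3^v$ but not by
$3^{v+1}$. Then $v\ge r$. By \eqref{eq:sets}, $e_I=0$ for $1\le|I|\le v$, and
all $e_I$ with $|I|=v+1$ equal one number $\varepsilon=\pm1/3$. For $|I|=v+2$,
\[
e_I\equiv-ng^{v+2}-(v+2)g\varepsilon\pmod1,\qquad \tau_I=\kappa\varepsilon .
\]
The run sizes $n$, $4n$ and $7n$ give the same $\varepsilon$ and three residues
of $e_I$ spaced $1/3$ apart. For one of them, the residue of
$\operatorname{sgn}(\varepsilon)e_I$ lies in $(1/72,1/2)$. Use the class of
that run size modulo $6^{v+2}s^r$. As $\kappa\ge35/24$, we obtain
$|e_I+\tau_I|>1/72+35/72=1/2$, contrary to \eqref{eq:both}.

\medskip\noindent Part 2: $4\mid s$, $3\nmid s$, any $r$.
Choose a large $v\equiv8\pmod{16}$, and let $n\equiv2^v\pmod{2^{v+3}}$ be
admissible. Here $g$ is half an odd integer. By \eqref{eq:sets}, $e_I=0$ for
$1\le|I|\le v$ and $e_I=\pm1/2$ for $|I|=v+1$. The theorem of \citet{R} says
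that, for large $m$, every two-coloring of the $(v+1)$-subsets of an $m$-set is
constant on the $(v+1)$-subsets of some $(v+3)$-set $U$. So we may assume that
$e_I=\varepsilon\in\{\pm1/2\}$ for all $(v+1)$-subsets $I$ of $U$.

Let $J\subset U$ have $v+2$ elements, so that $\tau_J=\kappa\varepsilon$. If
$s\ge8$, then $|\tau_J|\ge21/16>1$, contrary to \eqref{eq:both}.

If $s=4$, then $g=1/2$ and $\kappa=5/8$. By \eqref{eq:sets},
$e_J+(v+2)\varepsilon/2+1/4\in\Z$, so $e_J=1/4$ for every such $J$. Now
$|1/4+5\varepsilon/8|\le1/2$ forces $\varepsilon=-1/2$. Applying
\eqref{eq:sets} to $U$ gives
\[
e_U+\frac18\Bigl\{(v+3)-\binom{v+3}2+1\Bigr\}\in\Z .
\]
Since $v+3\equiv3$ and $\binom{v+3}2\equiv7\pmod8$, we get $e_U=3/8$. Hence
$e_U+\tau_U=3/8+5/32>1/2$, a contradiction.

\medskip\noindent Part 3: $3\nmid s$, $4\nmid s$, $s\ge10$, $r=2$.
Now $g$ is an integer, so we may replace $P_2$ by $P_2-g$. Induction in
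\eqref{eq:cong} shows that $e_\bt=0$ whenever $\bt$ has an entry $2$. Let $\bt$
have $j\ge3$ nonzero entries, all at least $2$, and let $\bu=\bt+2\one_l$,
where $t_l=0$. Then $e_\bu=0$, and only the term of factor $l$ survives in
$\tau_\bu$. As $\alpha_u$ decreases for $u\ge1$,
\[
|e_\bu+\tau_\bu|=\frac{\kappa\,\alpha_2^2\,|e_\bt|}{\alpha_2^2+w_\bt}
\ge\frac{\kappa|e_\bt|}{j+1}.
\]
It therefore suffices to find such a $\bt$ with
\begin{equation}\label{eq:goal}
2\kappa|e_\bt|>j+1 .
\end{equation}

Suppose first that $s\ge11$. Write $s=p^as'$ with $p\ge5$ prime, $a\ge1$ and
$p\nmid s'$. Put $j=2a+1$, $\bt=(p-1)\one_{\{1,\dots,j\}}$ and
$n=\ell p^{2a}(s')^j$, which is admissible. Take $P_u=\binom xu$. Its mean is
$\binom{s-1}u/(u+1)\in s^{-1}\Z$. The denominator of this mean is prime to $p$
for $u<p-1$. For $u=p-1$ it contains $p$ exactly once, since
$\binom{s-1}{p-1}\equiv1\pmod p$. Thus $n\mu_{\bv,\bo}\in\Z$ for all
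$\bv<\bt$, and by induction $e_\bv=0$ for $\bo<\bv<\bt$. It follows that
\[
e_\bt\equiv-n\mu_{\bt,\bo}\equiv\ell z/p\pmod1
\]
for a fixed integer $z$ prime to $p$. Choose $\ell$ modulo $p$ so that
$e_\bt=(p-1)/(2p)$. Then \eqref{eq:goal} reads $\kappa(1-1/p)>2a+2$. For $a=1$,
the left side is $50/11$ if $s=11$ and at least $28/5$ if $s\ge13$. For
$a\ge2$, it is at least $(25^a-1)/30>2a+2$.

Finally let $s=10$. On the levels $5,\dots,9$ the polynomials
$P_4=\binom{x-3}4$, $P_6=\binom{x-2}6$, $q_2$ and $q_4$ take the values
\[
(0,0,1,5,15),\quad(0,0,0,1,7),\quad(-4,-3,-1,2,6),\quad
\tfrac1{10}(18,3,-17,-22,18).
\]
All four are even functions of $y$. Taking inner products gives
\[
P_4=q_4+\tfrac32q_2+\tfrac{21}5,\qquad
P_6=q_6+\tfrac8{11}q_4+\tfrac23q_2+\tfrac85 .
\]
Let $n\equiv100\pmod{500}$, and omit trailing zeros from indices. Moments with
an entry $2$, or with one or two nonzero entries, vanish. So \eqref{eq:cong}
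gives
\[
e_{(4,4,4)}+n\bigl(\tfrac{21}5\bigr)^3\in\Z,\qquad
e_{(6,4,4)}+\tfrac8{11}e_{(4,4,4)}+\tfrac85n\bigl(\tfrac{21}5\bigr)^2\in\Z .
\]
Hence $e_{(4,4,4)}=1/5$ and $e_{(6,4,4)}=5/11$. As $\kappa=33/8$, the index
$\bt=(6,4,4)$ has $2\kappa|e_\bt|=15/4$. This falls short of \eqref{eq:goal},
so we use the actual weights. We have $\alpha_6^2<\alpha_4^2=\frac56\alpha_2^2$,
and therefore $w_\bt<\frac52\alpha_2^2$. For $\bu=(6,4,4,2)$,
\[
|e_\bu+\tau_\bu|=\frac{\kappa\,\alpha_2^2\,|e_\bt|}{\alpha_2^2+w_\bt}
>\frac{15/8}{7/2}=\frac{15}{28}>\frac12,
\]
contrary to \eqref{eq:both}. This completes the proof.

\begin{thebibliography}{99}

\bibitem[Babai(1986)]{B}
\textsc{Babai, L.} (1986). On Lov\'asz' lattice reduction and the nearest
lattice point problem. \textit{Combinatorica} \textbf{6} 1--13.

\bibitem[Bush(1952)]{Bu}
\textsc{Bush, K. A.} (1952). Orthogonal arrays of index unity.
\textit{Ann. Math. Statist.} \textbf{23} 426--434.

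\bibitem[Cheng and Ye(2004)]{CY}
\textsc{Cheng, S.-W.} and \textsc{Ye, K. Q.} (2004). Geometric isomorphism and
minimum aberration for factorial designs with quantitative factors.
\textit{Ann. Statist.} \textbf{32} 2168--2185.

\bibitem[Gautschi(2004)]{G}
\textsc{Gautschi, W.} (2004). \textit{Orthogonal Polynomials: Computation and
Approximation}. Oxford Univ. Press.

\bibitem[Graver and Jurkat(1973)]{GJ}
\textsc{Graver, J. E.} and \textsc{Jurkat, W. B.} (1973). The module structure
of integral designs. \textit{J. Combin. Theory Ser. A} \textbf{15} 75--90.

\bibitem[Lin, Yang and Cheng(2017)]{LYC}
\textsc{Lin, C.-Y.}, \textsc{Yang, P.} and \textsc{Cheng, S.-W.} (2017).
Minimum contamination and $\beta$-aberration criteria for screening
quantitative factors. \textit{Statist. Sinica} \textbf{27} 607--623.

\bibitem[Ramsey(1930)]{R}
\textsc{Ramsey, F. P.} (1930). On a problem of formal logic.
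\textit{Proc. London Math. Soc. (2)} \textbf{30} 264--286.

\bibitem[Ray-Chaudhuri and Singhi(1988)]{RS}
\textsc{Ray-Chaudhuri, D. K.} and \textsc{Singhi, N. M.} (1988). On existence
and number of orthogonal arrays. \textit{J. Combin. Theory Ser. A} \textbf{47}
28--36.

\bibitem[Stufken and Tang(2007)]{ST}
\textsc{Stufken, J.} and \textsc{Tang, B.} (2007). Complete enumeration of
two-level orthogonal arrays of strength $d$ with $d+2$ constraints.
\textit{Ann. Statist.} \textbf{35} 793--814.

\bibitem[Tang and Deng(1999)]{TD}
\textsc{Tang, B.} and \textsc{Deng, L.-Y.} (1999). Minimum $G_2$-aberration for
nonregular fractional factorial designs. \textit{Ann. Statist.} \textbf{27}
1914--1926.

\bibitem[Tang and Xu(2014)]{TX}
\textsc{Tang, Y.} and \textsc{Xu, H.} (2014). Permuting regular fractional
factorial designs for screening quantitative factors. \textit{Biometrika}
\textbf{101} 333--350.

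\bibitem[Wang and Xu(2018)]{WX}
\textsc{Wang, L.} and \textsc{Xu, H.} (2018). A class of multilevel nonregular
designs for studying quantitative factors. arXiv:1812.05202.

\bibitem[Wilson(1973)]{W}
\textsc{Wilson, R. M.} (1973). The necessary conditions for $t$-designs are
sufficient for something. \textit{Utilitas Math.} \textbf{4} 207--215.

\bibitem[Xu and Wu(2001)]{XW}
\textsc{Xu, H.} and \textsc{Wu, C. F. J.} (2001). Generalized minimum
aberration for asymmetrical fractional factorial designs.
\textit{Ann. Statist.} \textbf{29} 1066--1077.

\bibitem[Yang and Lin(2014)]{YL}
\textsc{Yang, P.} and \textsc{Lin, C.-Y.} (2014). Minimum contamination and
$\beta$-aberration criteria for screening quantitative factors.
arXiv:1409.1012.

\end{thebibliography}
\end{document}
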